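\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[unicode=true]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CalA}{\mathcal{A}}
\newcommand{\CalD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\leb}{\boldsymbol{\lambda}}

\begin{document}

\title{An elementary proof of the $L^p$ sampling bounds\\
for the Fourier-analytic Barron space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\emph{Key words and phrases.} Sampling numbers; Barron functions;
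Maurey's empirical method; Piecewise polynomial interpolation.}
\footnotetext{2020 \emph{Mathematics subject classification.} 94A20, 41A46, 41A25, 42B35.}}

\begin{abstract}
  Let $s_m(\sigma; L^p)$ be the smallest worst-case $L^p$ error with which the unit ball
  of the Barron space of smoothness $\sigma > 0$ on the $d$-dimensional cube
  can be recovered from $m$ point samples.
  Voigtlaender determined these numbers up to logarithmic factors, using sparse trigonometric
  approximation, compressive sensing, and a decomposition of the cube towards its boundary.
  We give a short proof that needs none of these tools.
  It shows, for all $p \in [1,\infty]$ and $q = \max\{p,2\}$, that
  \[
    m^{-\frac{1}{q} - \frac{\sigma}{d}}
    \lesssim s_m(\sigma; L^p)
    \lesssim (\ln(e+m))^{3/q} \cdot m^{-\frac{1}{q} - \frac{\sigma}{d}} ,
  \]
  with constants depending on $d$ and $\sigma$ alone.
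  This also lowers the exponent $(4 + 8\sigma/d)/q$ of the logarithm in the original theorem.
  The upper bound rests on Lagrange interpolation, Hoeffding's inequality, and a union bound.
\end{abstract}

\section{Introduction}

Barron \cite{Barron93} discovered that a moment condition on the Fourier transform
allows a function to be approximated by shallow neural networks
at a rate that does not deteriorate with the dimension.
In \cite{Barron94} he deduced a dimension-free rate for learning such a function
from random samples.
The best rate achievable with freely chosen samples was asked for in \cite{BBDP}
and found, up to logarithms, by Voigtlaender \cite{V}.

The approximation theorem in \cite{Barron93} has a very short proof:
a Barron function is an average of bounded functions,
and an average can be estimated by random sampling.
The sampling theorem in \cite{V} has a much longer one, which depends on deep results
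about trigonometric polynomials.
This suggests the following question:
\begin{equation}
  \tag{$\ast$}\label{eq:Question}
  \parbox{\dimexpr\linewidth-5em}{%
    Can the optimal sampling rate also be derived directly from the fact that
    a Barron function is an average of plane waves?}
\end{equation}
We answer \eqref{eq:Question} affirmatively.
To state the result, we recall the setting of \cite{V}.

\subsection{The Barron space and its sampling numbers}

Throughout, $d \in \N$ and $\sigma \in (0,\infty)$ are fixed,
and $\Omega := [-\frac12,\frac12]^d$.

\begin{definition}
  The \emph{Barron space} $B^\sigma(\Omega)$ consists of all $f : \Omega \to \R$ of the form
  \[
    f(x) = \int_{\R^d} F(\xi) \, e^{2\pi i \langle x,\xi \rangle} \, d\xi ,
    \qquad \text{where} \qquad
    \int_{\R^d} (1+|\xi|)^\sigma \, |F(\xi)| \, d\xi < \infty
  \]
  and $F : \R^d \to \CC$ is measurable.
  The norm $\|f\|_{B^\sigma}$ is the infimum of the second integral over all $F$
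  that represent $f$ on $\Omega$.
  We write $U := \{ f : \|f\|_{B^\sigma} \leq 1 \}$.
\end{definition}

\begin{definition}
  For $m \in \N$ and $p \in [1,\infty]$, the $m$-th \emph{sampling number} is
  \[
    s_m(\sigma; L^p)
    := \inf_{x_1,\dots,x_m \in \Omega} \;
       \inf_{T : \R^m \to L^p(\Omega)} \;
       \sup_{f \in U} \;
       \bigl\| f - T(f(x_1),\dots,f(x_m)) \bigr\|_{L^p(\Omega)} ,
  \]
  where $T$ ranges over arbitrary maps.
\end{definition}

By a standard observation (see \cite[Section~4.1]{NW}),
only functions that vanish at the sampling points need to be considered.
For finite $X \subset \Omega$, put
\[
  \rho_p(X) := \sup \bigl\{ \|f\|_{L^p(\Omega)} : f \in U, \ f|_X = 0 \bigr\} .
\]

\begin{lemma}\label{lem:ZeroData}
  We have
  $\displaystyle \inf_{|X| \leq m} \rho_p(X) \leq s_m(\sigma; L^p) \leq 2 \inf_{|X| \leq m} \rho_p(X)$.
\end{lemma}

\begin{proof}
  If $f \in U$ vanishes at the sampling points, then $f$ and $-f$ produce the same data,
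  so every $T$ errs by at least $\|f\|_{L^p}$ on one of them.
  Conversely, sample at $m$ points that include $X$, and let $T$ return any element of $U$
  that matches the data (or $0$ if there is none).
  If $f \in U$ is reconstructed as $g$, then $(f-g)/2$ lies in $U$ and vanishes on $X$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:Main}
  There are constants $C_1, C_2 > 0$, depending only on $d$ and $\sigma$, such that
  for all $m \in \N$ and $p \in [1,\infty]$, with $q := \max\{p,2\}$,
  \[
    C_2 \cdot m^{-(\frac1q + \frac{\sigma}{d})}
    \leq s_m(\sigma; L^p)
    \leq C_1 \cdot [\ln(e+m)]^{3/q} \cdot m^{-(\frac1q + \frac{\sigma}{d})} .
  \]
\end{theorem}

\begin{remark*}
  1) The main theorem of \cite{V} (Theorem~1.4 there) is the same statement with the larger
  exponent $(4 + 8\sigma/d)/q$ in place of $3/q$.
  It therefore follows for all $d$, $\sigma$, $p$ and $m$.

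  \smallskip

  2) One set of points and one reconstruction map give the upper bound for all $p$ at once.
  We do not discuss the cost of evaluating this map.

  \smallskip

  3) The paper \cite{V} also contains separate lower bounds for randomized and for linear algorithms.
  Those results are not revisited here.
\end{remark*}

\begin{proof}
  Combine Lemma~\ref{lem:ZeroData} with Theorems~\ref{thm:Upper} and~\ref{thm:Lower}.
\end{proof}

\subsection{Related work}

\subsubsection{Sampling in Barron and Wiener spaces}

The upper bound in \cite{V} is obtained as follows.
A smooth cutoff turns $f$ into a periodic function.
A theorem of DeVore and Temlyakov \cite{DT} approximates this function uniformly
by a sparse trigonometric polynomial, which is then recovered by means of the
restricted isometry property of random Fourier matrices \cite[Chapter~12]{FR}.
Because of the cutoff, this recovers $f$ only on a smaller cube,
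so the procedure is repeated on a family of rectangles that shrink towards $\partial \Omega$.
For $p > 2$, the result is merged with a second algorithm, designed for H\"older spaces.

Later work has developed the compressive sensing step into a general theory for bounded orthonormal
and Riesz-type systems; see Jahn, Ullrich and Voigtlaender \cite{JUV}, Krieg \cite{Krieg},
Dai and Temlyakov \cite{DaiT}, Dai, Ran and Temlyakov \cite{DRT}, and the survey \cite{KU}.
This theory covers weighted Wiener spaces, the periodic relatives of $B^\sigma(\Omega)$;
see \cite{Moeller} for a recent account.
Its upper bounds rest on restricted isometry or universal discretization theorems.
We are not aware of an earlier proof of the theorem of \cite{V} that avoids such results.

\subsubsection{Origins of the techniques}

Replacing a convex combination by a random average is Maurey's empirical method \cite{Pisier}.
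Steps~1 and~2 in the proof of Lemma~\ref{lem:ConvexHull} adapt the margin argument
for voting classifiers of Schapire, Freund, Bartlett and Lee \cite{SFBL};
the version with rate $1/n$, for samples without margin errors, is due to Breiman \cite{Breiman}.
Maurey approximation at every dyadic level, outside small exceptional sets, is also used
in the restricted isometry proofs of Haviv and Regev \cite{HR}
and of Brugiapaglia, Dirksen, Jung and Rauhut \cite{BDJR}, which likewise lead to three logarithms.
Estimates of a similar type follow from the learning bounds in \cite{SST}.
Thus we claim no new principle in Lemma~\ref{lem:ConvexHull}.
Its proof is short because the function vanishes at the sampling points,
so these only have to \emph{meet} certain sets, and no chaining is needed.
For flat unitary matrices, Burstein, Iosevich and Krause \cite{BIK} recently saved a logarithm
in the restricted isometry bound by a finer argument, which we do not pursue.

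Subtracting an interpolant and sampling the remainder at random is the classical
``separation of the main part'' from Monte Carlo integration; see \cite{Heinrich}.
In related ways, Siegel and Xu \cite{SX} combine Maurey's method with interpolation
in the parameter of a dictionary, and K\"a{\ss}emodel, Neumayer and Ullrich \cite{KNU}
sample the residual of a sparse grid interpolant.
For the lower bound we use the bump functions of \cite{V},
and estimate their norm by Bernstein's classical Cauchy--Schwarz argument.

\subsection{Proof idea and structure of the paper}

The simplification comes from the following observation.
Let $P$ be piecewise polynomial interpolation on a grid of about $m$ points.
If $f \in U$ vanishes on the grid, then $f = f - Pf$.
Now $f$ is an average of normalized plane waves $a$,
so it is also the corresponding average of the \emph{residuals} $a - Pa$,
and these are uniformly of size $m^{-\sigma/d}$.
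The residuals are neither periodic nor orthogonal.
This does no harm, since boundedness and a count of the functions involved are enough to gain
a factor $m^{-1/2}$ in $L^2$, up to logarithms, from about $m$ further points.

Section~\ref{sec:Upper} carries out this argument, and Section~\ref{sec:Lower} proves the lower bound.
Besides basic analysis, we use only Hoeffding's inequality \cite{Hoeffding}:
if $Z$ is the average of $k$ independent random variables with values in $[-1,1]$, then
\begin{equation}\label{eq:Hoeffding}
  \PP \bigl( |Z - \EE Z| > t \bigr) \leq 2 e^{-k t^2 / 2}
  \qquad \text{for all } t > 0 .
\end{equation}

\subsection{Notation}

The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\sigma$.
Functions on $\Omega$ are defined at every point, and $\|f\|_\infty := \sup_{x \in \Omega} |f(x)|$.
We write $\leb$ for Lebesgue measure on $\Omega$, which is a probability measure,
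and $\conv$ for the convex hull.
The Fourier transform is $\widehat{g}(\xi) = \int_{\R^d} g(x) e^{-2\pi i \langle x,\xi \rangle} \, dx$.
For $N \in \N$, the \emph{$N$-cells} are the $N^d$ cubes of side length $1/N$ that partition $\Omega$,
with each common face assigned to one of the adjacent cubes.

\section{Upper bounds}\label{sec:Upper}

We prove an $L^2$ estimate for general convex hulls and two $L^\infty$ estimates for plane waves,
and then combine them.

\subsection{An \texorpdfstring{$L^2$}{L2} bound for convex hulls}

\begin{lemma}\label{lem:ConvexHull}
  Let $\CalD$ be a finite set of measurable functions $\Omega \to [-1,1]$,
  and let $n, L \in \N$ satisfy $e^L > \max\{4n, |\CalD|\}$.
  Then there are $x_1,\dots,x_n \in \Omega$ with the following property.
  If a measurable function $h : \Omega \to \R$ vanishes at $x_1,\dots,x_n$
  and $\|h - u\|_\infty \leq 1/n$ for some $u \in \conv \CalD$, then
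  \[
    \|h\|_{L^2}^2 \leq 704 \, L^3 / n .
  \]
\end{lemma}

\begin{proof}
  Let $J := \{1, \frac12, \frac14, \dots\} \cap [\frac1n, 1]$,
  so that $|J| \leq \log_2(2n) \leq 2L$.
  For $t \in J$, put $k_t := 2L/t^2 \in \N$, and let $\CalD_t$ be the set of all averages
  of $k_t$ elements of $\CalD$, with repetitions allowed.
  Then $|\CalD_t| \leq e^{k_t L}$.

  \medskip\noindent
  \textbf{Step~1 (Choosing the points):}
  We claim that there are $x_1,\dots,x_n \in \Omega$ such that, for all $t \in J$ and $g \in \CalD_t$,
  \begin{equation}\label{eq:Hitting}
    \max_{i} |g(x_i)| \leq 2t
    \quad \Longrightarrow \quad
    \leb \{ |g| > 2t \} \leq 2 k_t L / n .
  \end{equation}
  Draw the points independently and uniformly.
  For fixed $t$ and $g$, the implication fails only if all $n$ points miss a fixed set
  of measure greater than $2 k_t L / n$, which has probability at most $e^{-2 k_t L}$.
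  The total probability of failure is thus at most
  $\sum_{t \in J} e^{-k_t L} \leq \sum_{k \geq 1} e^{-k} < 1$.
  Fix points for which \eqref{eq:Hitting} always holds.

  \medskip\noindent
  \textbf{Step~2 (Bounding the level sets):}
  Let $h$ and $u$ be as in the statement, and let $t \in J$.
  Draw $k_t$ elements of $\CalD$ independently, using the convex coefficients of $u$ as probabilities,
  and let $g \in \CalD_t$ be their average.
  Consider the random set $B := \{ |h - g| > 2t \}$.
  Since $\EE g(x) = u(x)$ and $\|h-u\|_\infty \leq t$, inequality \eqref{eq:Hoeffding} gives
  $\PP(x \in B) \leq 2e^{-L}$ for every $x \in \Omega$.
  Hence
  \[
    \EE \Bigl[ \, |\{ i : x_i \in B \}| + n \, \leb(B) \Bigr] \leq 4n \, e^{-L} < 1 .
  \]
  So for some outcome $g$, the set $B$ contains no $x_i$ and has measure less than $1/n$.
  As $h(x_i) = 0$, this $g$ satisfies the premise of \eqref{eq:Hitting}, and therefore
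  \begin{equation}\label{eq:Tail}
    \leb \{ |h| > 4t \}
    \leq \leb \{ |g| > 2t \} + \leb(B)
    \leq \frac{4L^2}{n t^2} + \frac1n
    \leq \frac{5L^2}{n t^2} .
  \end{equation}

  \medskip\noindent
  \textbf{Step~3 (Summing over the levels):}
  Since $\|h\|_\infty \leq 2$, every $x$ with $|h(x)| > 8/n$ satisfies $4t < |h(x)| \leq 8t$
  for some $t \in J$.
  By \eqref{eq:Tail},
  \[
    \|h\|_{L^2}^2
    \leq \frac{64}{n^2} + \sum_{t \in J} 64 t^2 \cdot \frac{5L^2}{n t^2}
    \leq \frac{704 \, L^3}{n} .
    \qedhere
  \]
\end{proof}

\subsection{\texorpdfstring{$L^\infty$}{L-infinity} bounds for plane waves}

Let $\CalA$ consist of the zero function and the normalized plane waves
\[
  a_{\xi,\theta}(x) := (1+|\xi|)^{-\sigma} \cos \bigl( 2\pi \langle x,\xi \rangle + \theta \bigr) ,
  \qquad \xi \in \R^d, \quad \theta \in [0,2\pi] ,
\]
regarded as functions on $\Omega$.
Rounding the parameters reduces $\CalA$ to a finite set.

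\begin{lemma}\label{lem:Rounding}
  For each $\eps \in (0,1]$ there is a set $\CalA_\eps \subset \CalA$ with
  $|\CalA_\eps| \lesssim \eps^{-(d + 1 + d/\sigma)}$ such that every $f$ with $\|f\|_{B^\sigma} < 1$
  satisfies $\|f - v\|_\infty \leq \eps$ for some $v \in \conv \CalA_\eps$.
\end{lemma}

\begin{proof}
  The map $(\xi,\theta) \mapsto a_{\xi,\theta}$ is Lipschitz with respect to $\|\cdot\|_\infty$,
  with constant $M := 1 + \sigma + \pi \sqrt{d}$.
  Partition $S := [-\eps^{-1/\sigma}, \eps^{-1/\sigma}]^d \times [0,2\pi]$ into
  $\lesssim \eps^{-(d+1+d/\sigma)}$ boxes of diameter at most $\eps/M$.
  Let $\CalA_\eps$ consist of $0$ and one wave from each box.

  Represent $f$ by $F(\xi) = |F(\xi)| e^{i\theta(\xi)}$ in such a way that the measure
  $d\nu := (1+|\xi|)^\sigma |F(\xi)| \, d\xi$ has mass at most $1$.
  Taking real parts gives
  \[
    f(x) = \int_{\R^d} a_{\xi,\theta(\xi)}(x) \, d\nu(\xi) .
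  \]
  Replace each wave in this integral by the one chosen from its box,
  or by $0$ if its parameter lies outside $S$.
  In both cases the integrand changes by at most $\eps$.
  The new integral $v$ lies in $\conv \CalA_\eps$, because $\nu(\R^d) \leq 1$ and $0 \in \CalA_\eps$.
\end{proof}

The next lemma is the usual error estimate for piecewise polynomial interpolation.
Its point is that (iii) holds uniformly over all frequencies.
Set $r := \lceil \sigma \rceil$.

\begin{lemma}\label{lem:Residual}
  There is $K = K(d,\sigma) > 0$ with the following property.
  For each $N \in \N$, there are a set $Y \subset \Omega$ of $(rN)^d$ points and a linear map $R$
  from $C(\Omega)$ to the bounded measurable functions on $\Omega$ such that
  \begin{enumerate}
    \item[(i)] $Rf = f$ whenever $f|_Y = 0$;
    \item[(ii)] $\|Rf\|_\infty \leq K \|f\|_\infty$ for all $f \in C(\Omega)$;
    \item[(iii)] $\|Ra\|_\infty \leq K N^{-\sigma}$ for all $a \in \CalA$.
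  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $Y$ be the set of centers of the $rN$-cells.
  Each $N$-cell $Q$ contains a product grid of $r^d$ of these points.
  On $Q$, let $Pf$ be the Lagrange interpolant of $f$ on this grid,
  of degree less than $r$ in each variable.
  Put $Rf := f - Pf$, so that (i) holds.
  By scaling, $\sup_Q |Pf| \leq \Lambda \sup_Q |f|$ with $\Lambda = \Lambda(d,r)$.
  Since $P$ reproduces every polynomial $w$ of degree less than $r$,
  \begin{equation}\label{eq:Lebesgue}
    \sup_Q |Rf| \leq (1+\Lambda) \sup_Q |f - w|
    \qquad \text{for all such } w .
  \end{equation}
  Let $K := (1+\Lambda)(\pi\sqrt{d})^\sigma$.
  Taking $w = 0$ gives (ii).

  On $Q$, the phase $2\pi\langle x,\xi \rangle + \theta$ differs from its value at the center
  by at most $s := \pi \sqrt{d} \, |\xi| / N$.
  Its cosine is therefore within $s^r$ of a Taylor polynomial of degree less than $r$,
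  and within $1$ of the zero polynomial.
  As $\min\{1, s^r\} \leq s^\sigma$, we obtain from \eqref{eq:Lebesgue} that
  \[
    \|R a_{\xi,\theta}\|_\infty
    \leq (1+\Lambda) \, (1+|\xi|)^{-\sigma} s^\sigma
    \leq K N^{-\sigma} .
    \qedhere
  \]
\end{proof}

\subsection{The upper bound in \texorpdfstring{$L^p$}{Lp}}

\begin{theorem}\label{thm:Upper}
  For each $m \in \N$ there is $X \subset \Omega$ with $|X| \leq m$ such that,
  for all $p \in [1,\infty]$ and $q = \max\{p,2\}$,
  \[
    \rho_p(X) \lesssim m^{-\sigma/d} \cdot \bigl( [\ln(e+m)]^3 / m \bigr)^{1/q} .
  \]
\end{theorem}

\begin{proof}
  For $m \leq r^d$, the bound $\|f\|_\infty \leq \|f\|_{B^\sigma}$ suffices.
  Otherwise, let $N$ be the largest integer with $(r^d+1) N^d \leq m$,
  and put $n := N^d \asymp m$ and $\eps := N^{-\sigma}/n$.
  With the notation of Lemmas~\ref{lem:Rounding} and~\ref{lem:Residual}, define
  \[
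    \CalD := \bigl\{ K^{-1} N^\sigma R a : a \in \CalA_\eps \bigr\} .
  \]
  By (iii), these functions take values in $[-1,1]$.
  Their number is at most polynomial in $m$, so Lemma~\ref{lem:ConvexHull} applies
  with some $L \lesssim \ln(e+m)$ and provides points $x_1,\dots,x_n$.
  The set $X := Y \cup \{x_1,\dots,x_n\}$ has at most $m$ elements.

  By homogeneity, it suffices to estimate functions $f$ with $f|_X = 0$ and $\|f\|_{B^\sigma} < 1$.
  Choose $v$ as in Lemma~\ref{lem:Rounding}, and set
  \[
    h := K^{-1} N^\sigma f
    \qquad \text{and} \qquad
    u := K^{-1} N^\sigma R v \in \conv \CalD .
  \]
  By (i) and (ii),
  \[
    \|h - u\|_\infty = K^{-1} N^\sigma \|R(f - v)\|_\infty \leq N^\sigma \eps = 1/n .
  \]
  Thus $\|h\|_\infty \leq 2$, and $\|h\|_{L^2}^2 \lesssim L^3/n$ by Lemma~\ref{lem:ConvexHull}.
  Consequently,
  \[
    \|h\|_{L^p} \leq \|h\|_{L^q}
    \leq \|h\|_\infty^{1 - 2/q} \, \|h\|_{L^2}^{2/q}
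    \lesssim (L^3/n)^{1/q} .
  \]
  Multiplying by $K N^{-\sigma} \asymp m^{-\sigma/d}$ gives the claim.
\end{proof}

\section{Lower bounds}\label{sec:Lower}

It remains to find, for any $m$ points, a large function in $U$ that vanishes at all of them.

\begin{theorem}\label{thm:Lower}
  Let $m \in \N$, $p \in [1,\infty]$ and $q = \max\{p,2\}$.
  Every $X \subset \Omega$ with $|X| \leq m$ satisfies $\rho_p(X) \gtrsim m^{-1/q - \sigma/d}$.
\end{theorem}

\subsection{Preparations}

Fix a real function $\varphi \in C_c^\infty\bigl((-\frac12,\frac12)^d\bigr)$,
depending only on $d$, with $\|\varphi\|_{L^1} = 1$.

\begin{lemma}\label{lem:Bumps}
  If $z_1,\dots,z_k$ are the centers of distinct $N$-cells, then the function
  $\psi(x) := \sum_{j=1}^k \varphi(N(x - z_j))$ satisfies
  $\|\psi\|_{B^\sigma} \lesssim N^\sigma \sqrt{k}$.
\end{lemma}

\begin{proof}
  Write $\psi(x) = g(Nx)$, where $g$ is a sum of $k$ translates of $\varphi$ with disjoint supports.
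  Let $\ell$ be the least integer with $2\ell > \sigma + d/2$, so that
  $(1+|\eta|)^\sigma (1 + 4\pi^2|\eta|^2)^{-\ell}$ is square integrable on $\R^d$.
  Fourier inversion, the Cauchy--Schwarz inequality and Plancherel's theorem give
  \[
    \|\psi\|_{B^\sigma}
    \leq \int_{\R^d} (1 + N|\eta|)^\sigma \, |\widehat{g}(\eta)| \, d\eta
    \lesssim N^\sigma \|(1-\Delta)^\ell g\|_{L^2(\R^d)} .
  \]
  The last norm equals $\sqrt{k} \, \|(1-\Delta)^\ell \varphi\|_{L^2(\R^d)}$,
  because the supports are disjoint.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:Lower}}

Let $N := \lceil (2m)^{1/d} \rceil$, so that $2m \leq N^d \leq 2^{d+1} m$.
At least $m$ of the $N$-cells have no point of $X$ in their interior.
Form $\psi$ from $k$ of these cells, where $1 \leq k \leq m$.
Then $\psi|_X = 0$ and
$\|\psi\|_{L^p} = (k/N^d)^{1/p} \|\varphi\|_{L^p} \geq (k/N^d)^{1/p}$.
By Lemma~\ref{lem:Bumps},
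\[
  \rho_p(X)
  \geq \frac{\|\psi\|_{L^p}}{\|\psi\|_{B^\sigma}}
  \gtrsim m^{-\sigma/d} \, k^{-1/2} \, (k/m)^{1/p} .
\]
Take $k = m$ if $p \leq 2$, and $k = 1$ if $p > 2$.
\hfill$\square$

\end{document}
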